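# Locking onto a Rotating Covariance: Statistical and Computational Limits of Zero-Lag Tracking

Claude

*Autonomous unpublished manuscript*

| Frames needed to lock | Any tracker | Efficient tracker |
|---|---|---|
| Slow rotation, $\omega T_0\ll1$ | $T_0$ | $T_0$ |
| Fast rotation, $\omega T_0\gg1$ | $T_1$ | $T_1\min\{d,\ \omega T_1\}$ |

**Table 1. The phase diagram, up to logarithms.** Here $T_0=d/(m\|A\|^2)$ and $T_1=d^2/(m\|A\|_F^2)$, where $A$ is the traceless part of the normalized covariance. The top row is for spectra with a single scale (Definition 2). The bottom-right entry is attained in polynomial time and is necessary for low-degree polynomials.

## Abstract

A $d\times d$ covariance rotates with an unknown constant angular velocity of norm at most $\omega$, and each frame supplies $m$ Gaussian samples. We determine how many frames a tracker needs to lock on from a cold start. Averaging fails once the target turns appreciably within the time $T_0$ needed to see it at rest. **We characterize this fast regime for every spectrum of bounded condition number.** (i) With unlimited computation, locking takes $T_1$ frames, up to a logarithm. (ii) Two polynomial-time online trackers together lock after $T_2=T_1\min\{d,\omega T_1\}$ frames, up to logarithms, from every initial orientation and for every rotation. They need no eigenvalue gap. (iii) Polynomials of degree less than $D$ do essentially no better than a constant guess before $T_2/D^{O(1)}$ frames, provided $\omega T_0\ge D^{O(1)}$. This holds even offline. For a single spike, the three scales are $d$, $d^2$ and $d^3$.

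## 1. Introduction

Li [1] models a moving covariance as a rigid body on an isospectral orbit, observed through Wishart noise. That paper proposes the second-order tracker K-GMRF and pursues three goals: zero lag under constant rotation, minimax optimality at low computational cost, and a description of the phase transition at which tracking fails.

Its guarantees begin after the target has been found. The zero-lag proof linearizes around the true trajectory. It also applies the damping to $\Omega_t-\Omega^*$, which presupposes the true velocity $\Omega^*$.

In high dimension, finding the target is the main difficulty. One frame is too noisy to reveal the covariance, so frames must be combined. Combining them requires the rotation, which has about $d^2/2$ unknown parameters and is visible only through the covariance. We determine what it costs to break this circularity.

**Contributions.**

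- **A transition at positive signal strength.** As $\omega T_0$ passes from small to large, the information-theoretic lock time changes from $T_0$ to $T_1$ (Theorems 1 and 2). These scales can differ by a factor of $d$.
- **Global zero-lag tracking in polynomial time.** In the fast regime, one tracker locks after about $dT_1$ frames and another after about $\omega T_1^2$ frames (Theorem 3).
- **A matching computational barrier.** The smaller of these two times is necessary for low-degree polynomials, for each fixed spectrum (Theorem 4). This is the main result. Between $T_1$ and $T_2$ there is a range in which the minimax risk tends to zero while the low-degree risk tends to its trivial value.

**Positioning.** Theorem 4 is an unconditional statement about polynomial estimators. Such bounds are a standard form of evidence for computational hardness [9, 10], but they do not cover all polynomial-time algorithms.

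## 2. Related Work

**Covariance and subspace tracking.** The orbit and observation models are those of [1]. Subspaces moved by $e^{t\Omega}$ have long served as a numerical benchmark [2]. Blocker et al. [3] fit Grassmannian geodesics, prove that their objective decreases, and leave recovery guarantees open.

Bienstock et al. [4] treat spiked covariances under arbitrary bounded drift. In our notation their steady-state subspace error is of order $\min\{1,(\omega T_0)^{1/3}\}$. Theorem 1 is a routine counterpart of their upper bound. Our subject is the regime $\omega T_0\gg1$, where that error is of order one.

**Learning a filter from data.** Fitting a filter by convex optimization, without identifying the dynamics, is the idea behind structure-blind recovery [5]. Our filter bank is an online, matrix-valued version of atomic-norm denoising [6]. Both trackers use matrix exponentiated gradient with the quadratic correction of Steinhardt and Liang [7]. Matrix weights on Choi matrices have been used to learn quantum channels [8]. In our setting both the input and the output of the unknown map are noisy.

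**Low-degree estimation.** We start from the cumulant bound of Schramm and Wein [9]. Kunisky, Moore and Wein [11] combine that approach with orthogonal invariance for tensor PCA. A related result in multi-frequency synchronization shows that $d^{o(1)}$ channels do not lower the single-channel spectral threshold [12]. Here the number of frames can be any power of $d$, and we locate the point at which additional frames start to help.

The link between entry cumulants and trace cumulants underlies higher-order freeness [13]. Lemma 3 proves the finite-dimensional estimate that we need.

## 3. The Cost of Locking On

### 3.1 Geometric Setup and Observation Model

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms.

Let $d\ge2$. Let $S=\Lambda+\sigma^2I$ be diagonal and positive definite, with condition number at most $\kappa$. Eigenvalues may repeat, but not all of them coincide. Rescale so that $\operatorname{tr}S=d$, and put
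$$A=S-I,\qquad a=\|A\|,\qquad f=\|A\|_F .$$
Then $\kappa^{-1}I\preceq S\preceq\kappa I$ and $a^2\le f^2\le da^2\le\kappa^2d$. The constants $c,C$, and those hidden by $\lesssim$, depend only on $\kappa$.

**Assumption 1 (Rotating Wishart Model).** Let $0<\omega\le\pi$. For unknown $Q\in SO(d)$ and $\Omega\in\mathfrak{so}(d)$ with $\|\Omega\|\le\omega$, set
$$R=e^{\Omega},\qquad A_t=R^tQAQ^\top R^{-t}.$$
For $t=1,\dots,T$ we observe $C_t=\frac1m\sum_{i=1}^m x_{t,i}x_{t,i}^\top$, where the $x_{t,i}\sim N(0,I+A_t)$ are independent.

The state $M_t^*$ of [1] differs from $A_t$ by a known multiple of $I$. Note that
$$\|A_t-A_s\|_F\le2\omega|t-s|f. \tag{1}$$

**Definition 1 (Risk and Lock Time).** An *estimator* may use $S,m,\omega,T$ and all frames. A *tracker* is an estimator whose output $\hat A_t$ uses only frames up to $t$. The worst-case risk is
$$\mathcal R_T=\sup_{Q,\Omega}\ \frac1{Tf^2}\sum_{t=1}^T\mathbb E\|\hat A_t-A_t\|_F^2 .$$
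The guess $\hat A_t=0$ has risk $1$. The *lock time* at accuracy $\varepsilon\in(0,1)$ is the least $T$ at which a tracker can attain $\mathcal R_T\le\varepsilon$.

Rounding each output to the nearest point of the orbit multiplies the risk by at most $4$.

**Definition 2 (Time Scales).**
$$T_0=\frac d{ma^2},\qquad T_1=\frac{d^2}{mf^2},\qquad T_2=\min\{dT_1,\ \omega T_1^2\}.$$
Thus $T_0\le T_1\le dT_0$. We say that the spectrum has a *single scale* if $\chi=a\|A\|_*/f^2\ge1$ is bounded. This condition is used only in the slow regime.

### 3.2 The Statistical Transition

**Theorem 1 (Slow Rotation).** If $\omega T_0\le c\varepsilon^3/\chi^2$ and $T\ge C\chi^2T_0/\varepsilon^3$, then a sliding average rounded to the orbit has $\mathcal R_T\le\varepsilon$.

*Proof.* See Appendix A. ∎

**Theorem 2 (Information-Theoretic Lock Time).**

(i) Every estimator satisfies
$$\mathcal R_T\ge1-C\min\Big\{\frac T{T_0},\ \frac T{T_1}+\frac1{\omega T_0}\Big\}.$$

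(ii) Some tracker has $\mathcal R_T\le\varepsilon$ whenever $T\ge C\varepsilon^{-1}T_1\log(eT/\varepsilon)$.

*Proof.* Part (i) uses a rotation that spreads the signal evenly over all directions. Part (ii) averages over exponentially many trajectories. See Appendix B. ∎

### 3.3 Global Zero-Lag Tracking in Polynomial Time

Divide the frames into $K=\lfloor T/W\rfloor$ blocks of length $W$. Let $Y_k$ be the average of $C_t-I$ over block $k$, with $Y_k=0$ for $k\le0$.

Each tracker is specified by linear maps $\Psi_k$ from symmetric $d\times d$ matrices to symmetric $N\times N$ matrices. Their adjoints are denoted $\Psi_k^*$. The operation $\operatorname{clip}$ truncates eigenvalues to $[-a,a]$.

**Algorithm 1 (Lifted Tracker).** Start with $\Phi=0$. For $k=1,\dots,K$:

1. Set $\rho_k=e^{\Phi}/\operatorname{tr}e^{\Phi}$.
2. Output $\hat B_k=\operatorname{clip}(\Psi_k^*(\rho_k))$ on every frame of block $k$.
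3. Observe $Y_k$ and set $G_k=\Psi_k(Y_k-\hat B_k)$.
4. If $\eta\|G_k\|\le\frac12$, add $\eta G_k-\eta^2G_k^2$ to $\Phi$.

Output $0$ on any remaining frames.

Put $L=\log(edT)$ and $\eta=c\varepsilon/(\tau f^2L^2)$. We use two instances.

**Filter bank.** Take $W=1$, $\tau=dT_1$, and
$$\Psi_k(X)=2df\bigoplus_{\gamma}\operatorname{diag}\big(X\cos\gamma k,\,-X\cos\gamma k,\,X\sin\gamma k,\,-X\sin\gamma k\big).$$
Here $\gamma$ ranges over the multiples of $2\pi/T^2$ in $[0,2\pi)$.

**Transport tracker.** Take $W=\max\{1,\lfloor\sqrt\varepsilon/\omega\rfloor\}$, $\tau=(T_1/W)^2$, $H=\lceil T_1/(\varepsilon W)\rceil$, and
$$\Psi_k(X)=d\bigoplus_{h=1}^H X\otimes Y_{k-h}.$$
This tracker learns the linear maps that carry the last $H$ blocks to the present. These maps take the place of a velocity state.

**Theorem 3 (Global Lock).** Suppose $\omega T_0\ge1$. Then $\mathcal R_T\le C\varepsilon$ holds

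- for the filter bank, if $T\ge C\varepsilon^{-2}\,dT_1L^3$;
- for the transport tracker, if $T\ge C\varepsilon^{-5/2}\,\omega T_1^2L^3$.

Both run in time polynomial in $d$ and $T$.

*Proof.* See Appendix C. ∎

In particular, letting $\varepsilon$ decrease with $T$ drives the risk to zero, uniformly over orientations and velocities.

### 3.4 The Computational Barrier

**Theorem 4 (Low-Degree Lock Time).** Let $D\ge2$ be an integer with $d\ge12D^2$. Suppose that every entry of every $\hat A_t$ is a polynomial of degree less than $D$ in the entries of $C_1,\dots,C_T$. Then
$$\boxed{\ \mathcal R_T\ \ge\ 1-D^{C}\Big(\frac1{\omega T_0}+\sqrt{\frac T{T_2}}\Big).\ }$$

*Proof.* We draw the rotation planes and speeds at random. Orthogonal invariance reduces the problem to cumulants of traces, which are sums over connected graphs. The cycle rank of each graph controls both its sum over times and its sum over matrix indices. Maximizing over the cycle rank produces three terms, which correspond to the sliding average, the transport tracker and the filter bank. See Appendix D. ∎

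**Corollary 1 (Phase Diagram).** Fix $\kappa$, $\varepsilon\in(0,1)$ and $\delta\in(0,1]$. Let $d\to\infty$ with $T_1\le d^{O(1)}$.

1. If $\chi$ is bounded and $\omega T_0\to0$, the lock time has order $\max\{1,T_0\}$.
2. If $\omega T_0\ge d^\delta$, the lock time lies between constant multiples of $T_1$ and $T_1\log d$. A polynomial-time tracker locks within $O(T_2\log^3d)$ frames. For $T\le d^{-\delta}T_2$, every estimator of degree at most $d^{c\delta}$ has risk at least $1-o(1)$.

*Proof.* Substitute into Theorems 1–4. ∎

## 4. Examples

**Rotating subspaces.** Let $S$ be proportional to the identity plus $\lambda$ times a rank-$k$ projector, with $\lambda\le1$ and $k\le d/2$. Then $\chi\le2$. With $\mu=m\lambda^2$,
$$T_0\asymp\frac d\mu,\qquad T_1\asymp\frac{d^2}{k\mu},\qquad T_2\asymp\min\Big\{\frac{d^3}{k\mu},\ \frac{\omega d^4}{k^2\mu^2}\Big\}.$$
The transition lies at $m\lambda^2\asymp\omega d$. For $k=m=\lambda=\omega=1$, the three scales are $d$, $d^2$ and $d^3$.

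**A simple spectrum.** Let the eigenvalues of $S$ be equally spaced in $[\frac12,\frac32]$. Then $T_0\asymp T_1\asymp d/m$, so the unknown rotation costs at most a logarithm statistically. For $\omega d\gg m$, however, $T_2\asymp\omega d^2/m^2$. In this example the transition is purely computational.

**The minimum gap.** Merging two adjacent eigenvalues in the last example sets the whitened gap $\Delta_{\rm wh}$ of [1] to zero, yet changes the order of none of the three scales. That gap matters for recovering individual eigenvectors. It does not govern tracking of the covariance itself.

## 5. Conclusion

A covariance that rotates too fast to be averaged can still be tracked without lag, from a cold start and in polynomial time. The data contain enough information after about $T_1$ frames. Our efficient trackers wait longer by a factor of $\min\{d,\omega T_1\}$, and low-degree polynomials cannot avoid that factor.

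**Limitations.** The upper bounds assume constant velocity. The lower bounds apply to any larger class, including the bounded-variation class of [1]. We have not optimized the logarithms or the dependence on $\varepsilon$ and $\kappa$. The lifted trackers cost far more per frame than K-GMRF, and we do not claim that they or K-GMRF are low-degree polynomials.

**Future work.** Two open questions are whether $T_2$ can be reached with $O(d^2)$ memory, and what happens when only part of a multiscale spectrum is visible to averaging.

## Appendix A. Noise Bounds and Proof of Theorem 1

Let $E$ be the average of $C_t-I-A_t$ over $W$ frames, and put $v=d/(mW)$. Then
$$\mathbb E E^2\preceq2\kappa^2vI,\qquad \Pr\{\|E\|>Cu(\sqrt v+v)\}\le2e^{-u}\quad(u\ge1). \tag{2}$$
The first bound follows from $\mathbb E(xx^\top-\Sigma)^2=(\operatorname{tr}\Sigma)\Sigma+\Sigma^2$ for $x\sim N(0,\Sigma)$. The second is Bernstein's inequality for $z^\top Ez$, with a union bound over a $\frac14$-net of unit vectors $z$.

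Take $W=\lceil C_1\chi^2T_0/\varepsilon^2\rceil$. Output $0$ for $t<W$. For $t\ge W$, let $Y$ average $C_s-I$ over the last $W$ frames, and output the orbit point nearest to $Y$.

The error $\Delta=\hat A_t-A_t$ satisfies $\|\Delta\|_F^2\le2\langle\Delta,Y-A_t\rangle$. Also $\|\Delta\|_*\le2\|A\|_*$ and $\|\Delta\|_F\le2f$. By (1),
$$\|\Delta\|_F^2/f^2\le4\chi\|E\|/a+8\omega(W-1).$$
Since $W\ge T_0$, (2) gives $\mathbb E\|E\|/a\lesssim\sqrt{T_0/W}$. Hence
$$\mathcal R_T\lesssim\chi\sqrt{T_0/W}+\omega(W-1)+(W-1)/T.$$
Choose $C_1$ large, and then choose the constants of the theorem. ∎

## Appendix B. Proof of Theorem 2

### B.1 Lower Bound

**Step 1: An evenly spread trajectory.** Let $\alpha_i$ be the eigenvalues of $A$. The numbers $\alpha_i^2-f^2/d$ lie in $[-a^2,a^2]$ and sum to zero. Order them so that all partial sums lie in $[-a^2,a^2]$, by always taking a term whose sign is weakly opposite to that of the current sum. Let $P=\operatorname{diag}(\alpha_i)$ in this order.

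Let $Z_0$ be the cyclic shift, with one sign changed if necessary to give determinant $1$. For every integer $q\ge1$,
$$\sum_{j=0}^{q-1}Z_0^jP^2Z_0^{-j}\preceq(qf^2/d+2a^2)I.$$
Write $Z_0=e^\Xi$ with $\Xi\in\mathfrak{so}(d)$ and $\|\Xi\|\le\pi$. Put $W=\lceil\pi/\omega\rceil$, $Z=e^{\Xi/W}$ and $P_t=Z^tPZ^{-t}$. Split the times by residue modulo $W$ and take $q=\lceil T/W\rceil$. Together with $\|P_t\|=a$, this gives
$$\Gamma:=\Big\|\sum_{t=1}^TP_t^2\Big\|\le\min\{Ta^2,\ Tf^2/d+3Wa^2\}. \tag{3}$$
Our prior is $A_t=UP_tU^\top$, with $U$ Haar on $SO(d)$. It is supported on trajectories allowed by Assumption 1.

**Step 2: Concentration.** For a fixed sequence $B=(B_t)$, put $|B|^2=\sum_t\|B_t\|_F^2$ and $F(B,U)=\sum_t\langle B_t,UP_tU^\top\rangle$. This function of $U$ has mean zero because $\operatorname{tr}P_t=0$. Moreover,
$$|F(B,U)-F(B,U')|\le2|B|\Big(\sum_t\|(U-U')P_t\|_F^2\Big)^{1/2}\le2|B|\sqrt\Gamma\,\|U-U'\|_F.$$
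A centered $\ell$-Lipschitz function $F$ on $SO(d)$ satisfies $\mathbb Ee^{\lambda F}\le e^{C\lambda^2\ell^2/d}$ [14, Chapter 5]. Therefore
$$\mathbb E_U\exp\big(\lambda F(B,U)-C\lambda^2\Gamma|B|^2/d\big)\le1.$$

**Step 3: Information.** Let $\mathcal I$ be the mutual information between $U$ and the data. Comparison with standard Gaussian samples gives
$$\mathcal I\le\tfrac{mT}2\big(\operatorname{tr}A-\log\det(I+A)\big)\lesssim mTf^2.$$
Now let $B$ be the posterior mean of $(A_t)$ given all frames. The Donsker–Varadhan inequality and Step 2 give
$$\lambda\,\mathbb EF(B,U)-C\lambda^2\Gamma\,\mathbb E|B|^2/d\le\mathcal I.$$
Here $\mathbb EF(B,U)=\mathbb E|B|^2$. Taking $\lambda=d/(2C\Gamma)$ yields $\mathbb E|B|^2\lesssim\Gamma\mathcal I/d$. The Bayes risk is therefore
$$1-\frac{\mathbb E|B|^2}{Tf^2}\ge1-\frac{Cm\Gamma}d.$$
Inserting (3) proves (i). ∎

### B.2 Upper Bound

We use a tempered posterior, as in [15]. Take operator-norm nets of radius $\delta$ for $Q$ and $\delta/T$ for $\Omega$. Their product $\mathcal N$ has $\log|\mathcal N|\lesssim d^2\log(eT/\delta)$. Some member is within $4\delta f$ of $A_t$ in Frobenius norm at every time.

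Let $p_{\theta,t}$ be the Gaussian likelihood of frame $t$ under $\theta\in\mathcal N$, and let $p_{*,t}$ be the true likelihood. Both are functions of $C_t$. Put $\mu_t(\theta)\propto\prod_{s\le t}p_{\theta,s}^{1/2}$, and output the $\mu_t$-average of $A_t(\theta)$.

Define
$$\mathcal Z_t=\frac1{|\mathcal N|}\sum_\theta\prod_{s\le t}\Big(\frac{p_{\theta,s}}{p_{*,s}}\Big)^{1/2},\qquad b_t(\theta)=-\log\mathbb E\Big(\frac{p_{\theta,t}}{p_{*,t}}\Big)^{1/2}.$$
Let $s_i\in[\kappa^{-2},\kappa^2]$ be the eigenvalues of $(I+A_t)^{-1}(I+A_t(\theta))$. Then
$$b_t(\theta)=\frac m2\sum_i\log\frac{1+s_i}{2\sqrt{s_i}}\ge cm\|A_t(\theta)-A_t\|_F^2.$$
Conditioning on the past shows that
$$\mathbb E\Big[\frac{\mathcal Z_t}{\mathcal Z_{t-1}}\sum_\theta\mu_t(\theta)e^{b_t(\theta)}\Big]=1.$$
Apply Jensen's inequality twice and sum over $t$:
$$\sum_t\mathbb E\sum_\theta\mu_t(\theta)b_t(\theta)\le-\mathbb E\log\mathcal Z_T\le\log|\mathcal N|+CmT\delta^2f^2.$$
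The last step keeps only the nearest net point and bounds its Gaussian Kullback–Leibler divergence. By convexity, $\mathcal R_T\lesssim(T_1/T)\log(eT/\delta)+\delta^2$. Take $\delta=c\sqrt\varepsilon$. ∎

## Appendix C. Proof of Theorem 3

Write $B_k=\mathbb EY_k$, so that $\|B_k\|\le a$ and $\|B_k\|_F\le f$.

**Lemma 1 (Oracle Inequality).** Let $\rho\succeq0$ be deterministic with trace $1$. Then
$$\sum_k\mathbb E\|\hat B_k-B_k\|_F^2\le\frac{2\log N}\eta+\sum_k\mathbb E\Big[\|\Psi_k^*(\rho)-B_k\|_F^2+2\eta\langle\rho,G_k^2\rangle+4\|G_k\|\mathbf 1_{\{\eta\|G_k\|>1/2\}}\Big].$$

*Proof.* We have $e^{x-x^2}\le1+x$ for $|x|\le\frac12$. By the Golden–Thompson inequality, an accepted update increases $\log\operatorname{tr}e^\Phi$ by at most $\eta\langle\rho_k,G_k\rangle$. Also $\log\operatorname{tr}e^\Phi\ge\langle\rho,\Phi\rangle$. Hence
$$\sum_k\langle\rho-\rho_k,G_k\rangle\le\frac{\log N}\eta+\sum_k\Big[\eta\langle\rho,G_k^2\rangle+2\|G_k\|\mathbf 1_{\{\eta\|G_k\|>1/2\}}\Big].$$
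The map $\Psi_k$ is determined by the past. The conditional mean of the $k$th term on the left is therefore
$$\langle\Psi_k^*(\rho_k)-B_k,\ \hat B_k-B_k\rangle-\langle\Psi_k^*(\rho)-B_k,\ \hat B_k-B_k\rangle.$$
Clipping is the Frobenius projection onto a convex set containing $B_k$, so the first inner product is at least $\|\hat B_k-B_k\|_F^2$. The second is at most $\frac12\|\hat B_k-B_k\|_F^2+\frac12\|\Psi_k^*(\rho)-B_k\|_F^2$. ∎

**Step 1: Common bounds.** Put $v=d/(mW)$ and $X_k=Y_k-\hat B_k$. Both trackers have $W\le\pi/\omega\le\pi T_0$. Thus $a^2\le\pi v$, $f^2\le\pi dv$ and $\tau\gtrsim1$. By (2),
$$\mathbb E[X_k^2\mid\text{past}]\preceq CvI,\qquad \mathbb E\operatorname{tr}Y_k^2\lesssim dv,\qquad \|X_k\|+\|Y_k\|\lesssim\xi(\sqrt v+v).$$
Here $\xi\ge1$ is a single random variable with $\Pr(\xi>u)\le2Te^{-u}$ for $u\ge1$.

The hypotheses on $T$ give $K\ge\tau L^3/\varepsilon^2$ in both cases. For the transport tracker this uses $\omega\ge\sqrt\varepsilon/(2W)$. Also $\log N\lesssim L$.

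In each case we shall find $\rho$ with
$$\frac1K\sum_k\mathbb E\|\Psi_k^*(\rho)-B_k\|_F^2\lesssim\varepsilon f^2,\qquad \mathbb E\langle\rho,G_k^2\rangle\lesssim\tau f^4,\qquad\|G_k\|\lesssim\tau f^2\xi^2. \tag{4}$$

**Step 2: The filter bank.** Let $(u_j)$ be a complex orthonormal eigenbasis of $R$. Round the eigenphases to the frequency grid, obtaining a unitary matrix $\tilde R$. For $k\le T$,
$$\|\tilde R^kA_0\tilde R^{-k}-A_k\|_F\le2\pi f/T.$$
Expanding in the eigenbasis gives $\tilde R^kA_0\tilde R^{-k}=\sum_\gamma e^{i\gamma k}D_\gamma$, with
$$\sum_\gamma\|D_\gamma\|_*\le\sum_{j,l}|u_j^*A_0u_l|\le df.$$
Take real parts and symmetrize. This gives a cosine and sine expansion whose real symmetric coefficients have total nuclear norm at most $2df$.

Divide their positive and negative parts by $2df$ and use them as the diagonal blocks of $\rho$. Bring the trace up to $1$ by adding the same multiple of $I$ to two blocks of opposite sign. Since $T\gtrsim\varepsilon^{-2}$, the first bound in (4) holds. Step 1 gives the others:
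$$\mathbb E\langle\rho,G_k^2\rangle\lesssim d^2f^2v=\tau f^4,\qquad\|G_k\|\lesssim df(\sqrt v+v)\xi\lesssim d^2v\,\xi=\tau f^2\xi.$$

**Step 3: The transport tracker.** Put $R_h=R^{Wh}$. With row-wise vectorization, choose
$$\rho=\frac1{Hd}\bigoplus_{h=1}^H\operatorname{vec}(R_h)\operatorname{vec}(R_h)^\top,\qquad\text{so that}\qquad\Psi_k^*(\rho)=\frac1H\sum_{h=1}^HR_hY_{k-h}R_h^\top .$$
For $k>H$ this is an average of independent unbiased estimates of $B_k$. Since $dv/f^2=T_1/W=\sqrt\tau$, its mean squared error is at most $Cdv/H\lesssim\varepsilon f^2$. Each of the first $H$ blocks costs $O(f^2)$, and $H/K\lesssim\varepsilon$. This proves the first bound in (4).

Conditioning on the past gives the second:
$$\mathbb E\langle\rho,G_k^2\rangle=\frac dH\sum_h\mathbb E\operatorname{tr}\big(X_k^2R_hY_{k-h}^2R_h^\top\big)\lesssim d^2v^2=\tau f^4.$$
Finally, $f^2\lesssim d\min\{1,v\}$ gives
$$\|G_k\|\lesssim d(v+v^2)\xi^2\lesssim d^2v^2\xi^2/f^2=\tau f^2\xi^2.$$

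**Step 4: The risk.** If the constant in $\eta$ is small enough, a rejected update forces $\xi>10L$. The tail bound gives $\mathbb E[\xi^2\mathbf 1_{\{\xi>10L\}}]\lesssim T^{-2}$. Lemma 1 and (4) now yield
$$\frac1{Kf^2}\sum_k\mathbb E\|\hat B_k-B_k\|_F^2\lesssim\varepsilon+\frac{\tau L^3}{\varepsilon K}+\frac\tau{T^2}\lesssim\varepsilon.$$
For $t$ in block $k$, (1) gives $\|A_t-B_k\|_F\le2\omega(W-1)f\le2\sqrt\varepsilon f$. The remaining frames contribute at most $1/K\lesssim\varepsilon$.

The matrix $\Phi$ stays block diagonal. A step requires $O(T^2)$ eigendecompositions of size $d$ for the filter bank, and $O(H)$ of size $d^2$ for the transport tracker. ∎

## Appendix D. Proof of Theorem 4

For $t\in[T]^n$, let $K_n(t)=\operatorname{cum}(A_{t_1},\dots,A_{t_n})$ be the order-$2n$ tensor of joint cumulants of matrix entries under a prior. The norm $\|\cdot\|_2$ is the $\ell^2$ norm over $t\in[T]^n$ and over any tensor indices.

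We use the product formula [16]. If variables $z_1,\dots,z_n$ are split into groups, the joint cumulant of the group products equals
$$\sum_\Pi\prod_{J\in\Pi}\operatorname{cum}(z_e:e\in J). \tag{5}$$
The sum is over the partitions $\Pi$ of $[n]$ that connect all the groups.

### D.1 Reduction to Cumulants

**Lemma 2 (Wishart Cumulant Bound).** For every prior on allowed trajectories, estimators of degree less than $D$ satisfy
$$\mathcal R_T\ge1-\frac1{Tf^2}\sum_{n=1}^D(\kappa^2m)^{n-1}\|K_n\|_2^2.$$

*Proof.* We use [9, Fact 1.1 and Theorem 2.2]. Let $y=X+z$, with $z$ standard Gaussian and independent of $(x,X)$. Every polynomial $p$ of degree at most $D'$ then satisfies
$$\mathbb E(p(y)-x)^2\ge\mathbb Ex^2-\sum_{|\alpha|\le D'}\frac{c_\alpha^2}{\alpha!},\qquad\text{where}\quad\sum_\alpha\frac{c_\alpha s^\alpha}{\alpha!}=\frac{\mathbb E\,xe^{\langle s,X\rangle}}{\mathbb E\,e^{\langle s,X\rangle}}.$$
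In [9] the scalar $x$ is a function of $X$. The form above follows by applying that result to $\mathbb E[x\mid X]$.

Take $y=(\sqrt\kappa\,x_{t,i})_{t,i}$. It has the required form, with conditionally independent $X_{t,i}\sim N(0,\kappa(I+A_t)-I)$. Let $x$ be an entry of $A_{t_0}$, and let $D'=2(D-1)$.

The isotropic part of the covariance cancels from the ratio, which becomes
$$\frac{\mathbb E\,xe^{q}}{\mathbb E\,e^{q}}=\sum_{j\ge0}\frac1{j!}\operatorname{cum}(x,\underbrace{q,\dots,q}_{j}),\qquad q=\frac\kappa2\sum_{t,i}s_{t,i}^\top A_ts_{t,i}.$$
Odd orders in $s$ vanish. Symmetrizing a tensor cannot increase its norm, so
$$\sum_{|\alpha|=2j}\frac{c_\alpha^2}{\alpha!}\le\binom{2j}j\Big(\frac\kappa2\Big)^{2j}m^j\sum_{t_1,\dots,t_j}\|\operatorname{cum}(x,A_{t_1},\dots,A_{t_j})\|_F^2.$$
Use $\binom{2j}j\le4^j$, and sum over the entries $x$ and the times $t_0$. ∎

### D.2 From Traces to Entries

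Let $B_1,\dots,B_T$ be bounded random symmetric matrices whose joint law is invariant under simultaneous conjugation by $O(d)$. For a permutation $\nu$ of $[n]$, let $\Theta_\nu(t)$ be the joint cumulant of the traces
$$\operatorname{tr}\big(B_{t_e}B_{t_{\nu(e)}}B_{t_{\nu^2(e)}}\cdots\big),$$
with one trace for each cycle of $\nu$.

For a pairing $q$ of the $2n$ tensor slots, let $\delta_q$ be the tensor equal to $1$ when all paired indices agree, and $0$ otherwise.

**Lemma 3 (Trace Cumulants Control Entry Cumulants).** Let $d\ge3D^2$ and $0<h\le d$. Suppose $\|\Theta_\nu\|_2\le hw^n$ for all $n\le D$ and all $\nu$. Then, for $n\le D$,
$$\operatorname{cum}(B_{t_1},\dots,B_{t_n})=\sum_qc_q(t)\delta_q,\qquad\|c_q\|_2\le h\Big(\frac{36D^4w}d\Big)^n.$$

*Proof.* Write $K_n$ for this cumulant. It is $O(d)$-invariant, so it is a combination of pairings by the first fundamental theorem of invariant theory.

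**Step 1: The Gram matrix.** The union of two pairings $p,q$ consists of loops. Let $s(p,q)$ be $n$ minus the number of loops, so that $\langle\delta_p,\delta_q\rangle=d^{\,n-s(p,q)}$.

The standard identity $\sum_qx^{\#\text{loops}}=x(x+2)\cdots(x+2n-2)$ shows that at most $n^{2s}$ pairings $q$ have $s(p,q)=s$. The Gram matrix divided by $d^n$ thus has unit diagonal and off-diagonal row sums at most $\frac12$. Hence
$$\max_q\|c_q\|_2\le2d^{-n}\max_p\|\langle K_n,\delta_p\rangle\|_2. \tag{6}$$

**Step 2: A recursion.** Contracting $B_{t_1}\otimes\dots\otimes B_{t_n}$ with $\delta_p$ gives the product of the traces along some permutation $\nu$. By (5),
$$\langle K_n,\delta_p\rangle=\Theta_\nu-\sum_{\Pi}\Big\langle\bigotimes_{J\in\Pi}K_{|J|}(t_J),\ \delta_p\Big\rangle. \tag{7}$$
Here $\Pi$ has at least two blocks and connects the cycles of $\nu$.

Suppose that $\Pi$ has $b$ blocks and that $q$ pairs slots only within blocks. A loop of $p\cup q$ containing $\ell$ pairs of $q$ meets at most $\ell$ blocks. Together the loops connect all $b$ blocks. Therefore
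$$s(p,q)=\sum_{\text{loops}}(\ell-1)\ge b-1.$$
The sum of $\langle\delta_q,\delta_p\rangle$ over all such $q$ is consequently at most $2d^n(n^2/d)^{b-1}$.

**Step 3: Induction.** Put $g=36D^3$. We prove by induction on $n$ that
$$\|c_q\|_2\le4h\,n!\,g^{n-1}(w/d)^n.$$
Different blocks involve different time variables, so their $\ell^2$ norms multiply. Using $h\le d$, the term of (7) indexed by $\Pi$ has norm at most
$$8h\,g^{n-1}w^n(4n^2/g)^{b-1}\prod_{J\in\Pi}|J|!\,.$$
The sum of $\prod_J|J|!$ over partitions with $b$ blocks is $\frac{n!}{b!}\binom{n-1}{b-1}\le n!\,n^{b-1}$. Since $4n^3/g\le\frac19$, the whole sum in (7) has norm at most $h\,n!\,g^{n-1}w^n$. For $n=1$ it is empty.

The same bound holds for $\Theta_\nu$, so (6) closes the induction. Finally, $4\,n!\,g^{n-1}\le(36D^4)^n$. ∎

### D.3 Moments of a Random Orbit Point

Put $r=f^2/a^2\in[1,d]$. Let $P=VAV^\top$, with $V$ Haar on $O(d)$.

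Graphs may have loops and multiple edges. The *cycle rank* of a graph is its number of edges, minus its number of vertices, plus its number of components.

**Lemma 4 (Cycle-Rank Bound).** Let $n\le2D$ and $d\ge12D^2$. Form a graph with edges $(x_e,y_e)\in[d]^2$, $e\le n$, and then identify vertices in any way. If the result has cycle rank $\beta$, then
$$\Big|\mathbb E\prod_{e=1}^nP_{x_ey_e}\Big|\le(D^Ca/d)^n\,r^{\min\{n/2,\ \beta\}}.$$

*Proof.* The traces of powers of $P$ are deterministic. They satisfy $\operatorname{tr}P=0$ and $|\operatorname{tr}P^j|\le ra^j$. Apply Lemma 3 with $T=1$, $h=r$, $w=a$, and $2D$ in place of $D$.

It follows that a joint cumulant of $j$ entries has modulus at most $r(D^Ca/d)^j$. It vanishes if $j=1$, and it vanishes unless every index occurs an even number of times.

Expand the moment as a sum over partitions of products of cumulants. There are at most $n^n$ partitions. In a nonzero term every block has at least two edges, so there are at most $n/2$ blocks.

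The blocks are also nonempty, edge-disjoint subgraphs with even degrees. They are therefore linearly independent in the cycle space over $\mathbb F_2$, so there are at most $\beta$ of them. ∎

### D.4 The Hard Prior

Let $\theta_1,\dots,\theta_{\lfloor d/2\rfloor}$ be independent and uniform on $[-\omega,\omega]$. Let $Z$ rotate the $j$th coordinate plane through $\theta_j$, fixing the last axis if $d$ is odd. For a fixed orbit point $P$ and an independent Haar matrix $U\in O(d)$, set
$$A_t=UZ^tPZ^{-t}U^\top. \tag{8}$$
This prior is orthogonally invariant. It satisfies Assumption 1, because the $O(d)$ and $SO(d)$ orbits of the diagonal matrix $A$ coincide. Define
$$\varrho=\max\Big\{\frac1{\omega T_0},\ \sqrt{\frac T{\omega T_1^2}},\ \frac T{dT_1}\Big\}.$$

**Lemma 5 (Trace Cumulants of a Random Rotation).** There is a choice of $P$ for which the prior (8) satisfies
$$\|\Theta_\nu\|_2^2\le d^2\big(D^Cd\varrho/m\big)^n$$
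for every $n\le D$ and every permutation $\nu$ of $[n]$.

*Proof.* Cumulants are taken with $P$ fixed. We then average their squares over $P=VAV^\top$.

**Step 1: Expansion into connected graphs.** Put $h_e=t_{\nu(e)}-t_e$. The trace along a cycle is $\operatorname{tr}\prod_e(PZ^{h_e})$, which does not involve $U$.

Suppose first that $d$ is even. Expand the traces in matrix entries. Each $e$ selects a plane $j_e$ and one of the four entries $z_e$ of the rotation through $\theta_{j_e}h_e$.

Apply (5) to the variables $z_e$. By independence, a block cumulant vanishes unless $j_e$ is constant on the block. Its value then does not depend on which plane is chosen. Thus $\Theta_\nu$ is a sum of at most $4^nn^n$ terms $F(t)\,\mathcal S(P)$, indexed by the partition $\Pi$ and the choice of entries. Here
$$F(t)=\prod_{J\in\Pi}\operatorname{cum}(z_e:e\in J).$$
The factor $\mathcal S(P)$ is a product of $n$ entries of $P$, summed over all assignments of planes to blocks.

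Associate a graph with such a term. Its vertices are the blocks of $\Pi$. Its edge $e$ joins the blocks containing $\nu^{-1}(e)$ and $e$, and carries the $e$th entry of $P$. The graph is connected because $\Pi$ connects the cycles of $\nu$. Choose any vertex as its root.

If $d$ is odd, each $z_e$ may also be the constant entry $1$ on the fixed axis. Such factors occur only in singleton blocks. If any occur, merge them into one vertex, give it the fixed axis as its label, and make it the root. There are now at most $5^nn^n$ terms, and the bounds below apply unchanged.

Let $k$ be the number of vertices. The cycle rank is $\beta=n-k+1\le n$.

**Step 2: The sum over times.** Each nonconstant $z_e$ is a combination of $e^{\pm i\theta h_e}$ whose coefficients have total modulus $1$. It suffices to bound $F$ for a fixed choice of signs $s_e\in\{\pm1\}$. Put
$$\ell_J(t)=\sum_{e\in J}s_eh_e,\qquad\psi(x)=\min\{1,\ n/(\omega|x|)\}.$$

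Expand the cumulant of a block $J$ in moments. The coefficients have total modulus at most $|J|^{|J|}$. Each term is a product of factors $\sin(\omega x_i)/(\omega x_i)$ with $\sum_ix_i=\ell_J(t)$. Some $|x_i|$ is at least $|\ell_J(t)|/n$. Hence
$$|F(t)|\le n^n\prod_{J\ne\text{root}}\psi(\ell_J(t)).$$

The variable $t_e$ appears only in the forms $\ell_J$ at the endpoints of edge $e$. If $e$ is not a loop, its coefficient there is $\pm1$.

Choose a spanning tree and fix the $\beta$ time variables outside it. Working from the leaves toward the root, the $k-1$ integers $\ell_J(t)$ with $J\ne\text{root}$ determine the remaining variables. Since $\sum_{x\in\mathbb Z}\psi(x)^2\le8n/\omega$,
$$\|F\|_2^2\le n^{2n}T^\beta(8n/\omega)^{k-1}\le D^{Cn}\omega^{-n}(\omega T)^\beta. \tag{9}$$

**Step 3: The sum over indices.** Expanding $\mathcal S(P)^2$ gives two copies of the graph. Group the labelings of their $2k$ vertices according to which labels coincide. There are at most $(2n)^{2n}$ patterns, and a pattern with $u$ distinct labels has at most $d^u$ labelings.

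After vertices with equal labels are identified, the graph has $2n$ edges, $u$ vertices and at most two components. Its cycle rank is at most
$$2n-u+2=2\beta+(2k-u).$$
Apply Lemma 4. Since $1\le r\le d$, we have $d^ur^{2k-u}\le d^{2k}$. Therefore
$$\mathbb E_P\,\mathcal S(P)^2\le D^{Cn}a^{2n}d^{2k-2n}r^{\min\{n,2\beta\}}=D^{Cn}a^{2n}d^{2-2\beta}r^{\min\{n,2\beta\}}. \tag{10}$$

**Step 4: Maximizing over the cycle rank.** Put $y=\omega T/d^2$. The product of (9) and (10) is at most
$$D^{Cn}d^2(a^2/\omega)^n\,r^{\min\{n,2\beta\}}y^\beta .$$
If $y\ge1$, then $r^{\min\{n,2\beta\}}y^\beta\le(ry)^n$. If $y<1$, then
$$r^{\min\{n,2\beta\}}y^\beta\le(r\sqrt y)^{\min\{n,2\beta\}}\le\max\{1,r\sqrt y\}^n.$$
The definitions of $T_0$ and $T_1$ give
$$\frac{a^2}\omega\max\{1,\ r\sqrt y,\ ry\}=\frac{d\varrho}m.$$
Summing the terms of Step 1, we obtain $\mathbb E_P\|\Theta_\nu\|_2^2\le d^2(D^Cd\varrho/m)^n$.

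**Step 5: One point for all bounds.** Divide each $\|\Theta_\nu\|_2^2$ by $(2D)^n$ times its bound, and sum over $n\le D$ and $\nu$. Since $n!\le D^n$, the sum has expectation at most $1$. Some $P$ therefore makes every summand at most $1$. Enlarging $C$ proves the lemma. ∎

### D.5 Completing the Proof

Use the prior of Lemma 5. Apply Lemma 3 with $h=d$ and $w^2=D^Cd\varrho/m$. There are at most $(2n)^n$ pairings, each of norm $d^{n/2}$. Hence
$$\|K_n\|_2^2\le d^2(D^C\varrho/m)^n\qquad(n\le D).$$
Also $K_1=0$, because the prior is invariant and traceless. Lemma 2 gives
$$\mathcal R_T\ge1-\frac{T_1}T\sum_{n=2}^D(D^C\varrho)^n. \tag{11}$$

We claim that $\mathcal R_T\ge1-D^{C'}\varrho$ for a larger constant $C'$. There are three cases.

- If $D^C\varrho>\frac12$, the claim is trivial.
- If $D^C\varrho\le\frac12$ and $T\ge\varrho T_1$, then (11) gives $\mathcal R_T\ge1-2D^{2C}\varrho$.
- If $T<\varrho T_1$, then Theorem 2(i) gives $\mathcal R_T\ge1-C\varrho$.

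For $T\le T_2$ we have $\varrho\le1/(\omega T_0)+\sqrt{T/T_2}$, which proves the theorem. For $T>T_2$ the stated bound is negative and holds trivially. ∎
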